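# The price of the dimension for moment preserving Hermite kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The witness function of Mhaskar, Cloninger, and Cheng is built from a filtered Hermite kernel on $\mathbb R^q$, which preserves the Hermite moments up to some degree $m$ and uses none beyond some degree $N$. We ask how small the norm of such a kernel can be when the dimension $q$ is large. For every $p\ne2$ and $N\ge2m$, we find the order of magnitude of the logarithm of the least $L^p$ operator norm, uniformly in $q,m,N$. For $m\ge q$, the norm can be bounded independently of the dimension exactly when $N/m$ is at least of order $q^{(4/\pi)\arcsin|1-2/p|}$. For the supremum norm, the threshold is $N\sim q^2(m+1)$ for all $m$, and we determine the least norm itself up to a power of $q$. This last bound applies to every method, linear or not, that uses only the moments of degree at most $N$. In particular, the Lebesgue constant of the witness kernel is exponential in $q$ for every cut-off function and every degree.

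## 1. Introduction

Many estimators in machine learning are obtained by averaging a kernel over the data. The bias of such an estimator is governed by the space which the kernel reproduces and by the norm of the associated integral operator. Mhaskar, Cloninger, and Cheng [12] construct a witness function for classification from the kernel

$$\Phi_n(\mathbf x,\mathbf y)=\sum_{k\ge0}H\big(\sqrt k/n\big)\,\mathsf{Proj}_k(\mathbf x,\mathbf y),\qquad \mathbf x,\mathbf y\in\mathbb R^q,$$

where $\mathsf{Proj}_k$ is the Hermite projection kernel of degree $k$, and $H$ is smooth, equal to $1$ on $[0,1/2]$, and $0$ on $[1,\infty)$. Their approximation estimates rest on the fact that the operator norm is bounded independently of $n$. The bound depends on $q$ in an unspecified way. On the other hand, the Mehler identity makes the kernel easy to evaluate in any dimension, and it is used in [12] with $q=512$ and $n^2=128$.

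This suggests the following question. *If a Hermite kernel on $\mathbb R^q$ must preserve all moments of degree at most $m$, and may use moments of degree at most $N$, how small can its norm be? In particular, how large must $N$ be for the dimension to be harmless?*

In a fixed dimension, the localization and boundedness of filtered Hermite kernels are well understood [3, 9, 13]. Dimension-free bounds are known for holomorphic multipliers. Dragičević and Volberg [5] treat functions of the Hermite operator which are analytic at infinity. Carbonaro and Dragičević [2] treat all symmetric contraction semigroups on $L^p$, $1<p<\infty$, with multipliers holomorphic in a sector of the optimal angle $\arcsin|1-2/p|$. These theorems do not say how short a filter can be. The closest extremal problem is that of Wu [16], who shows that on a sphere of fixed dimension the least norm exceeds $1$ by a quantity of order $(m/N)^2$, with constants depending on the dimension. Projection constants of polynomial spaces of fixed degree on spheres of growing dimension are studied in [4]. We know of no earlier determination of the joint dependence on $q$, $m$, and $N$.

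To summarize, we obtain the following.

1. The order of magnitude of the logarithm of the least norm on $L^p$, $p\ne2$, and hence the threshold for dimension-free bounds (Theorem 3.1).
2. An explicit formula for the least Lebesgue constant, up to polynomial factors (Theorem 3.2).
3. The same lower bound for nonlinear methods (Corollary 3.1), and its consequences for $\Phi_n$ (Corollary 3.2).

Section 2 contains the notation, and Section 3 the main results. An explicit filter and a numerical example are given in Section 4. The main results are proved in Section 5.

## 2. Background and notation

### 2.1 Hermite functions

We refer to [15] for the classical facts. Let $\psi_l$ be the orthonormal Hermite functions on $\mathbb R$, and $\psi_{\mathbf k}$ their tensor products. We write

$$\mathsf{Proj}_k(\mathbf x,\mathbf y)=\sum_{|\mathbf k|_1=k}\psi_{\mathbf k}(\mathbf x)\psi_{\mathbf k}(\mathbf y),\qquad \mathbb P_N=\mathsf{span}\{\psi_{\mathbf k}:|\mathbf k|_1\le N\}.$$

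The Mehler identity states that for $|w|<1$,

$$\sum_{k\ge0}w^k\mathsf{Proj}_k(\mathbf x,\mathbf y)=\frac1{(\pi(1-w^2))^{q/2}}\exp\left(\frac{4w\,\mathbf x\cdot\mathbf y-(1+w^2)(|\mathbf x|^2+|\mathbf y|^2)}{2(1-w^2)}\right).\tag{2.1}$$

In particular, the kernels $\mathsf{Proj}_k$ are rotation invariant.

**Constant convention.** The symbols $c,c_0,c_1,\dots$ denote positive constants which may depend on $p$, but never on $q$, $m$, or $N$. They are absolute when $p$ is not involved, and the value of $c$ may change at each occurrence. The same applies to the constants implied by $O$ and $\sim$, where $A\sim B$ means $c_1A\le B\le c_2A$.

We will use the standard estimates

$$\|\psi_l\|_\infty\le1,\qquad\|\psi_l\|_1\le c(l+1)^{1/2},\qquad|\psi_{2l}(0)|\ge c(l+1)^{-1/4}.\tag{2.2}$$

### 2.2 Filters

Let $0\le m\le N$ be integers. An **$(m,N)$-filter** is a real sequence $h$ with $h_k=1$ for $k\le m$ and $h_k=0$ for $k>N$. Let $\sigma(h)$ be the integral operator with kernel $\Phi(h;\mathbf x,\mathbf y)=\sum_kh_k\mathsf{Proj}_k(\mathbf x,\mathbf y)$. We define

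$$\Lambda_p(q,m,N)=\min\{\|\sigma(h)\|_{p\to p}:h\text{ an }(m,N)\text{-filter}\}.$$

By duality and interpolation, $1\le\Lambda_p=\Lambda_{p'}\le\Lambda_\infty$, and clearly $\Lambda_2=1$. We also consider arbitrary kernels at a single point:

$$\Lambda_*(q,m,N)=\min\Big\{\|K\|_1:K\in\mathbb P_N,\ \int KP=P(\mathbf 0)\text{ for all }P\in\mathbb P_m\Big\}.$$

The choice $K=\Phi(h;\mathbf 0,\cdot)$ shows that $1\le\Lambda_*\le\Lambda_\infty$.

### 2.3 The Hermite semigroup

The operator $\mathcal L=-\Delta+|\mathbf x|^2$ has the eigenvalue $\lambda_k=2k+q$ on the range of $\mathsf{Proj}_k$. We define $F(\mathcal L)$ on $\bigcup_N\mathbb P_N$ (with complex coefficients), which is dense in $L^p$ for $p<\infty$. Series and integrals of operators are applied to a fixed element of this space, and so reduce to scalar identities. For $p\neq2$, put

$$\phi=\arcsin|1-2/p|,\qquad\beta=\frac{\pi}{2\phi}\ge1.$$

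**Lemma 2.1.** (a) *For $\Re z>0$ and $1\le p\le\infty$, $\|e^{-z\mathcal L}\|_{p\to p}\le(|z|/\Re z)^{q/2}$.*

(b) *For $1\le p<2$ and $\phi<|\arg\lambda|\le\pi$,*

$$\|(\lambda-\mathcal L)^{-1}\|_{p\to p}\le\frac1{|\lambda|\sin(|\arg\lambda|-\phi)}.$$

*Proof.* By (2.1), the kernel of $e^{-z\mathcal L}$ is

$$(2\pi\sinh2z)^{-q/2}\exp\big(-\tfrac14\tanh z\,|\mathbf x+\mathbf y|^2-\tfrac14\coth z\,|\mathbf x-\mathbf y|^2\big).$$

The integral of its modulus in either variable is at most $(|\sinh2z|\,\Re\coth2z)^{-q/2}$. With $2z=u+iv$,

$$\frac1{|\sinh2z|\,\Re\coth2z}=\frac{(\sinh^2u+\sin^2v)^{1/2}}{\sinh u\cosh u}\le\frac{|z|}{\Re z}.$$

This proves (a).

A symmetric sub-Markovian semigroup is contractive on $L^p$, $1<p<\infty$, at complex times with $|\arg z|\le\pi/2-\phi$ ([11, Corollary 3.2]; see also [2, Proposition 3]). This applies to $e^{-z\mathcal L}$, and for $p=1$ the same statement follows from (a). If $\phi<\arg\lambda\le\pi$ and $\zeta=e^{i(\pi/2-\phi)}$, then

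$$(\mathcal L-\lambda)^{-1}=\zeta\int_0^\infty e^{t\zeta\lambda}e^{-t\zeta\mathcal L}\,dt,\qquad\Re(\zeta\lambda)=-|\lambda|\sin(\arg\lambda-\phi).$$

Together with complex conjugation, this proves (b). $\square$

## 3. Stability of the kernels

**Theorem 3.1.** *Let $1\le p\le\infty$, $p\ne2$, $q\ge1$, and $N\ge2m\ge0$. Put*

$$\rho=\frac{m+q}{N+q},\qquad\nu=\min(m+1,q).$$

*Then*

$$1+\log\Lambda_p(q,m,N)\sim1+q\rho^\beta+\sqrt{q\nu\rho^\beta}.\tag{3.1}$$

*Consequently, $\Lambda_p$ is bounded on a set of such triples $(q,m,N)$ if and only if*

$$\frac{N+q}{(m+q)\,\big(q\min(m+1,q)\big)^{(2/\pi)\arcsin|1-2/p|}}$$

*is bounded away from $0$ on that set.*

**Remark 3.1.** For $p=\infty$, the threshold is $N\sim q^2(m+1)$. For $p=4$, it is $N\sim q^{4/3}(m+1)^{1/3}$ if $m<q$, and $N\sim q^{2/3}m$ if $m\ge q$. For every $p\ne2$, a bounded ratio $\frac{N+q}{m+q}$ forces exponential growth in $q$.

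In the supremum norm we can be much more precise. Let

$$I(q,m,N)=\frac12\int_0^q\operatorname{arccosh}\frac{N+m+q}{\sqrt{(N-m+q)^2-t^2}}\,dt=\frac12\int_0^q\operatorname{artanh}\frac{\sqrt{t^2+4m(N+q)}}{N+m+q}\,dt.$$

**Theorem 3.2.** *Let $q\ge1$, $0\le m\le N$, and let $\Lambda$ be either $\Lambda_\infty(q,m,N)$ or $\Lambda_*(q,m,N)$. Then*

$$\big|\log\Lambda-I(q,m,N)\big|\le c\log\frac{2q(N+1)}{N-m+1}.\tag{3.2}$$

*In particular, if $N\ge2m$, then $\Lambda=(2q)^{O(1)}e^{I(q,m,N)}$.*

**Remark 3.2.** For $m=N=0$, we have $e^I=2^{q/2}=\|\psi_{\mathbf 0}\|_1\|\psi_{\mathbf 0}\|_\infty$, which is the exact value. If $m\to\infty$ and $N/m\to R^2>1$, then $e^I\to\left(\frac{R+1}{R-1}\right)^{q/2}$. For $p\neq1,2,\infty$, we do not determine the constant in the exponent.

The next statement shows that no other use of the same moments does better than a filter by more than polynomial factors.

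**Corollary 3.1.** *Let $\mathcal A(f)$ be any function, linear or not, of the moments $\int f\psi_{\mathbf k}$, $|\mathbf k|_1\le N$. Suppose that*

$$|f(\mathbf 0)-\mathcal A(f)|\le C\min_{P\in\mathbb P_m}\|f-P\|_\infty$$

*for all real $f\in C_0(\mathbb R^q)$. Then $C\ge1+\Lambda_*(q,m,N)$.*

**Corollary 3.2.** *For every cut-off function $H$ and every $n\ge1$, $\|\Phi_n(\mathbf 0,\cdot)\|_1\ge c_1e^{cq}$. If $n\ge2q$, then*

$$\|\Phi_n(\mathbf 0,\cdot)\|_1\ge(2q)^{-c}\,3^{q/2},$$

*while some filter with the same $m$ and $N$ has norm at most $(2q)^c3^{q/2}$ on $L^\infty$. The constants do not depend on $H$.*

## 4. An explicit filter and an example

### 4.1 Extrapolated Riesz means

Forming a reproducing kernel from several summability means is an old idea; see Stein [14]. We choose the means at Chebyshev points. Let $T_j$ denote the Chebyshev polynomial of degree $j$.

1. Put $\delta=\lceil q/2\rceil+1$.
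2. Let $\tau_0,\dots,\tau_\delta$ be the extreme points of $T_\delta$, transferred to $[1/\lambda_{N+1},1/\lambda_m]$.
3. Put $w_i=\prod_{j\ne i}\tau_j/(\tau_j-\tau_i)$ and $h_k=\sum_iw_i(1-\tau_i\lambda_k)_+^\delta$.

**Proposition 4.1.** *The sequence $h$ is an $(m,N)$-filter, and*

$$\|\sigma(h)\|_{\infty\to\infty}\le\frac e2\sqrt\delta\;T_\delta\Big(\frac{N+m+q+1}{N-m+1}\Big).$$

*Proof.* The $w_i$ are the Lagrange weights for evaluating a polynomial of degree at most $\delta$ at $0$. Hence $h_k=1$ for $k\le m$, and plainly $h_k=0$ for $k>N$. The signs of the $w_i$ alternate, so $\sum|w_i|$ is the displayed value of $T_\delta$. Finally,

$$(1-\tau\lambda)_+^\delta=\frac{\delta!\,\tau^\delta}{2\pi i}\int_{\Re z=\delta\tau}e^{z/\tau}e^{-z\lambda}z^{-\delta-1}\,dz.$$

Since $q/2\le\delta-1$, Lemma 2.1(a) bounds the norm of $(1-\tau\mathcal L)_+^\delta$ by $\delta!\,e^\delta/(2\delta^\delta)\le\frac e2\sqrt\delta$. $\square$

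The proof of Theorem 3.2 shows that this filter is optimal up to the error in (3.2) when $N-m\ge q^3$.

### 4.2 The parameters used for CIFAR10

The values $q=512$, $n^2=128$ in [12] correspond to $m=32$, $N=127$. Estimate (5.6) and Lemma 5.3 below apply with $s=256$, $M=303$, $Y=336$. The integrand of $J$ in Lemma 5.3 is convex, and exceeds $0.655$ at the midpoint $t=127.5$. Therefore,

$$\log\Lambda_*(512,32,127)\ge255\cdot0.655-3(1+\log255)>147.$$

Thus the Lebesgue constant exceeds $10^{63}$, whatever the cut-off. This is a worst case statement, and does not contradict the experiments in [12]. It shows that their success must be explained by the structure of the data, since the general approximation bound cannot account for it.

## 5. Proofs

Testing a kernel on centered complex Gaussians turns it into a holomorphic function on the unit disc. In the supremum norm this loses only polynomial factors (Section 5.1). We are left with polynomials that have a gap in their coefficients and a multiple zero at $1$. The case without a gap is classical [10], and the duality with polynomials that are small on integers is familiar from work such as [1]. Here it leads to the discrete Chebyshev polynomials (Sections 5.2 and 5.3).

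In $L^p$, the Gaussians for which Hölder's inequality is sharp control the holomorphic function in a strip of half-width $\phi$. This gives the lower bound in Theorem 3.1 (Section 5.4). Gaussian test functions have a long history in such problems; see [6]. The matching filter is constructed in Section 5.5.

### 5.1 Reduction to the unit disc

For $|z|<1$, let $g_z(\mathbf x)=\exp\big(-\frac{1+z}{2(1-z)}|\mathbf x|^2\big)$, so that $|g_z|\le1$. By (2.1), $\mathsf{Proj}_k(\mathbf 0,\cdot)=0$ for odd $k$, and

$$g_z=(\pi(1-z))^{q/2}\sum_{j\ge0}z^j\mathsf{Proj}_{2j}(\mathbf 0,\cdot),\qquad\|\mathsf{Proj}_{2j}(\mathbf 0,\cdot)\|_2^2=\mathsf{Proj}_{2j}(\mathbf 0,\mathbf 0)=\pi^{-q/2}\frac{(q/2)_j}{j!}.\tag{5.1}$$

For a finitely supported sequence $\eta$, put

$$K^q_\eta=\sum_j\eta_j\mathsf{Proj}_{2j}(\mathbf 0,\cdot),\qquad G^q_\eta(z)=\int K_\eta^qg_z=(1-z)^{q/2}\sum_j\eta_j\frac{(q/2)_j}{j!}z^j.\tag{5.2}$$

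**Lemma 5.1.** *Let $s=\lfloor q/2\rfloor\ge1$, $a=\lfloor m/2\rfloor+1$, and $b=\lfloor N/2\rfloor$. There is a polynomial $G(z)=1+\sum_{k=a}^{b+s}\gamma_kz^k$ with $|G|\le\Lambda_*(q,m,N)$ on the closed unit disc, such that*

$$Q(0)=-\sum_{k=a}^{b+s}\gamma_kQ(k)\qquad\text{for all polynomials }Q\text{ of degree}<s.\tag{5.3}$$

*Proof.* If $K$ is admissible for $\Lambda_*$ in dimension $q$, then $\int K(\cdot,y_q)e^{-y_q^2/2}dy_q$ is admissible in dimension $q-1$, and has no larger norm. So we may assume that $q=2s$.

Let $K$ be extremal, and put $G(z)=\int Kg_z$. Then $|G|\le\Lambda_*$. By (5.1), $G=G^{2s}_\eta$ with $\eta_j=\int K\,\mathsf{Proj}_{2j}(\mathbf 0,\cdot)/\mathsf{Proj}_{2j}(\mathbf 0,\mathbf 0)$. Since $\eta_j=1$ for $j<a$ and $\eta_j=0$ for $j>b$, $G$ has the stated form. It has a zero of order at least $s$ at $1$, which is equivalent to (5.3). $\square$

**Lemma 5.2.** *Let $s=\lceil q/2\rceil$, $h_k=0$ for $k>N$, and $\eta^\epsilon_j=h_{2j+\epsilon}$ for $\epsilon=0,1$. Suppose that the moduli of the coefficients of each polynomial $G^{2s}_{\eta^\epsilon}$ have sum at most $C$. Then $\|\sigma(h)\|_{\infty\to\infty}\le c(N+q)^4C$.*

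*Proof.* Let $\eta=\eta^\epsilon$ and $G_\eta^{2s}=\sum\gamma_kz^k$. Let $\kappa(t)$ be $\pi^st^{s-1}/(s-1)!$ times the value of $K_\eta^{2s}$ on the sphere $|\mathbf y|^2=t$. In polar coordinates,

$$\|K_\eta^{2s}\|_1=\int_0^\infty|\kappa(t)|\,dt,\qquad\int_0^\infty\kappa(t)e^{-\frac{1+z}{2(1-z)}t}\,dt=G_\eta^{2s}(z).$$

The same transform takes the orthonormal Laguerre function $\ell_j(t)=L_j(t)e^{-t/2}$ to $z^j(1-z)$. Hence,

$$\kappa=\sum_{j<N+q}(\gamma_0+\dots+\gamma_j)\ell_j.$$

The three term recurrence gives $\|\ell_j\|_1\le\|(1+t)\ell_j\|_2\le c(j+1)$. So $\|K_\eta^{2s}\|_1\le c(N+q)^2C$.

Next, let $(S^i\eta)_j=\eta_{i+j}$, and in dimension $0$ let $K^0_\eta=\eta_0$. In any dimension $n\geq1$,

$$K^n_\eta(y_1,\mathbf y')=\sum_i\psi_{2i}(0)\psi_{2i}(y_1)K^{n-1}_{S^i\eta}(\mathbf y').$$

Integrating against $\psi_{2i}(y_1)$, we obtain

$$|\psi_{2i}(0)|\,\|K^{n-1}_{S^i\eta}\|_1\le\|\psi_{2i}\|_\infty\|K^n_\eta\|_1.$$

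The case $i=0$ gives $\|K^q_\eta\|_1\le\|K^{2s}_\eta\|_1$. Then (2.2) gives $\|K^{q-1}_{S^i\eta}\|_1\le c(i+1)^{1/4}(N+q)^2C$.

Finally, by rotation invariance it suffices to consider $\mathbf x=(x_1,\mathbf 0)$, for which

$$\Phi(h;\mathbf x,\mathbf y)=\sum_{l=2i+\epsilon\le N}\psi_l(x_1)\psi_l(y_1)K^{q-1}_{S^i\eta^\epsilon}(\mathbf y').$$

Another use of (2.2) completes the proof. $\square$

### 5.2 Discrete Chebyshev polynomials

For $0\le n\le M\le Y$, put

$$J(n,Y,M)=\int_0^n\operatorname{arccosh}\frac Y{\sqrt{M^2-t^2}}\,dt.$$

Thus $I(q,m,N)=J\big(\frac q2,\frac{N+m+q}2,\frac{N-m+q}2\big)$.

We observe that if $Y\ge1/2$, *changing the arguments by $O(1)$ within this range changes $J$ by $O(\log(2+Y))$.* Indeed, the integrand equals

$$\log\big(Y+\sqrt{Y^2-M^2+t^2}\big)-\tfrac12\log(M+t)-\tfrac12\log(M-t).$$

The last two terms have primitives of the form $x\log x-x$, for which the claim is clear. The first term is $O(\log(2+Y))$. Since $Y^2-M^2$ changes by $O(Y)$, this term changes by $O(1/Y+\min(1,1/t))$, and the claim follows by integration.

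**Lemma 5.3.** *Let $a,M\ge1$ be integers, and $Y=2a+M-1$. Let $t_0,\dots,t_{M-1}$ be the polynomials orthonormal for the counting measure on $\{a,\dots,a+M-1\}$. Then $|t_n(0)|=\sqrt{(2n+1)/M}\,r_n$, where $1=r_0\le r_1\le\cdots$, and for $1\le n\le M-1$,*

$$-3(1+\log n)\le\log r_n-J(n,Y,M)\le\log(2Y).\tag{5.4}$$

*Proof.* Put $\mu_j=\sqrt{M^2-j^2}$. The recurrence for the discrete Chebyshev polynomials (see [7]) gives

$$(j+1)\mu_{j+1}r_{j+1}=(2j+1)Yr_j-j\mu_jr_{j-1}.$$

So $X_j=\mu_jr_j/r_{j-1}$ satisfies $X_1=Y$ and $(j+1)X_{j+1}=(2j+1)Y-j\mu_j^2/X_j$. By induction, $X_j\ge Y>\mu_j$, and hence $r_j$ increases.

Let $W_j=\sqrt{Y^2-\mu_j^2}$ and $e_j=Y+W_j-X_j$. Since $\mu_j^2=(Y-W_j)(Y+W_j)$, the recurrence becomes

$$(j+1)e_{j+1}=(j+1)W_{j+1}-jW_j+\frac{Y-W_j}{X_j}\,je_j,\qquad e_1=W_1.$$

We have $W_j\ge j$ and $0\le W_{j+1}-W_j\le1$. Therefore $0\le e_j\le W_j\le Y$, and $E_j=je_j/W_j$ satisfies

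$$E_1=1,\qquad E_{j+1}\le2+E_j-je_j/Y.$$

It follows that $\sum_{j\le n}je_j/Y\le3n$ for every $n\le M-1$. Summation by parts gives $\sum_{j\le n}e_j/Y\le3(1+\log n)$.

Now $\theta_j=\log((Y+W_j)/\mu_j)=\operatorname{arccosh}(Y/\mu_j)$ satisfies $0\le\theta_j-\log(r_j/r_{j-1})\le e_j/Y$. The integrand of $J$ is increasing, so

$$0\le\sum_{j=1}^n\theta_j-J(n,Y,M)\le\theta_n\le\log(2Y).$$

These estimates prove (5.4). $\square$

In particular, suppose that $s=q/2+O(1)$, $a=m/2+O(1)$, and $b=N/2+O(1)$ are integers with $a,s\ge1$ and $b\ge a-1$. The polynomials orthonormal on $\{a,\dots,b+s\}$ have $M=b+s-a+1\ge s$ and $Y=a+b+s$, and so

$$\log|t_{s-1}(0)|=I(q,m,N)+O\big(\log(2(N+q))\big).\tag{5.5}$$

### 5.3 Proof of Theorem 3.2 and the corollaries

Since $\Lambda_*\le\Lambda_\infty$, it suffices to bound $\Lambda_*$ from below and $\Lambda_\infty$ from above.

**Case 1: $N-m<q^3$.** In this case, $\log(2(N+q))$ is bounded by a multiple of the right hand side of (3.2).

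For $q=1$, the lower bound follows from $\Lambda_*\ge1$ and $I=O(\log(2N+2))$. For $q\ge2$, take $Q=t_{s-1}$ in (5.3). The Schwarz inequality and Parseval's identity give

$$|t_{s-1}(0)|\le\Big(\sum|\gamma_k|^2\Big)^{1/2}\le\Lambda_*(q,m,N),\tag{5.6}$$

and (5.5) yields the lower bound.

For the upper bound, let $s=\lceil q/2\rceil$. For $\epsilon=0,1$, put $a=\lfloor(m-\epsilon)/2\rfloor+1$ and $b=\lfloor(N-\epsilon)/2\rfloor$. If $a=0$, put $\eta^\epsilon=0$. Otherwise, let

$$G(z)=1-\sum_{k=a}^{b+s}\Big(\sum_{j<s}t_j(0)t_j(k)\Big)z^k.$$

Its coefficients satisfy (5.3), so $G$ is divisible by $(1-z)^s$. By (5.2), $G=G_{\eta^\epsilon}^{2s}$ for a sequence with $\eta^\epsilon_j=1$ for $j<a$ and $\eta_j^\epsilon=0$ for $j>b$. Since $|t_j(0)|$ increases with $j$, the moduli of the coefficients of $G$ have sum at most $1+\sqrt{Ms}\,|t_{s-1}(0)|$. The sequence $h_{2j+\epsilon}=\eta_j^\epsilon$ is an $(m,N)$-filter, and Lemma 5.2 and (5.5) give the upper bound.

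**Case 2: $N-m\ge q^3$.** Let $\theta=\operatorname{arccosh}\frac{N+m}{N-m}$. This is bounded by a multiple of the right hand side of (3.2).

The function $x\mapsto\operatorname{arccosh}e^x$ is concave on $[0,\infty)$ and vanishes at $0$, so it is subadditive. Also, $\operatorname{arccosh}(1+x)\le\sqrt{2x}$. Hence, whenever the argument on the left is at least $1$,

$$\operatorname{arccosh}\frac{N+m+\epsilon_1}{N-m+\epsilon_2}=\theta+O(1/q),\qquad0\le\epsilon_1,\epsilon_2\le3q.\tag{5.7}$$

In particular, $I=q\theta/2+O(1)$. The upper bound now follows from Proposition 4.1, (5.7), and $T_\delta(\cosh x)\le e^{\delta x}$.

For the lower bound, we use the notation of Lemma 5.1. We may assume that $s\ge3$, since otherwise $I=O(1+\theta)$. Put $D=b+s-a$ and $y(x)=(a+b+s-2x)/D$, and write $y(0)=\cosh\theta'$. By (5.7), $\theta'=\theta+O(1/q)$. We may assume that $\theta'\ge1/q$, since otherwise $I=O(1)$. The polynomial $Q=T_{s-1}(y)-T_{s-3}(y)$ satisfies

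$$Q(0)=2\sinh((s-2)\theta')\sinh\theta'\ge cq^{-2}e^{(s-1)\theta'}.$$

Let $v_k=Q(k)$ for $a\le k\le b+s$, and $v_k=0$ otherwise. Since $Q$ vanishes at both end points, we have $|v_k|\le2$ and $|v_{k+1}-v_k|\le4s^2/D$ for all $k$. Let $V(x)=\sum v_ke^{-ikx}$. The Schwarz inequality with the weight $1+D^2|1-e^{ix}|^2$ gives

$$\frac1{2\pi}\int_{-\pi}^\pi|V|\le cD^{-1/2}\Big(\sum v_k^2+D^2\sum(v_{k+1}-v_k)^2\Big)^{1/2}\le cq^2.$$

By (5.3),

$$Q(0)=\Big|\frac1{2\pi}\int_{-\pi}^\pi G(e^{ix})V(x)\,dx\Big|\le cq^2\Lambda_*.$$

So $\log\Lambda_*\ge q\theta/2-c\theta-c\log(2q)$, as required. $\square$

*Proof of Corollary 3.1.* Let $E(f)=\min_{P\in\mathbb P_m}\|f-P\|_\infty$. Since $\mathcal A(0)=0$, we have $|f(\mathbf 0)|\le CE(f)$ whenever the moments of $f$ of degree at most $N$ vanish. By the Hahn–Banach theorem, $f\mapsto f(\mathbf 0)$ extends from this subspace to a functional on $C_0$ dominated by the seminorm $CE$. The extension has the form $f\mapsto f(\mathbf 0)-\int Kf$ with $K\in\mathbb P_N$. It vanishes on $\mathbb P_m$, so $K$ is admissible for $\Lambda_*$. Its norm is $1+\|K\|_1$, and this is at most $C$. $\square$

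*Proof of Corollary 3.2.* The kernel $\Phi_n$ comes from a filter with $m=\lfloor n^2/4\rfloor$ and $N=\lceil n^2\rceil-1$. Thus $N=4m+O(1)$ and $N\ge2m$. The second formula for $I$ shows that its integrand is at least $c$ for $t\ge q/2$, so $I\ge cq$. If $n\ge2q$, then $m\ge q^2$, and the integrand is $\operatorname{arccosh}(5/3)+O(1/q)=\log3+O(1/q)$. Now apply Theorem 3.2. $\square$

### 5.4 The lower bound in Theorem 3.1

By duality, we assume from now on that $1\le p<2$. The next lemma is a form of the two constants theorem.

**Lemma 5.4.** *Let $f$ be holomorphic with $|f|\le1$ on $\Re v>0$. Suppose that $|f|\le e^{-A}$ on $[v_0,2v_0]$, where $A,v_0>0$. Then*

$$|f(v)|\le\exp\big(-cA\min(v/v_0,v_0/v)\big),\qquad v>0.$$

*Proof.* We may take $v_0=1$. The potential $U(v)=\int_1^2\log\big|\frac{v+y}{v-y}\big|\,dy$ is continuous and bounded on the closed half plane. It is harmonic off $[1,2]$ and vanishes on the imaginary axis. The extended maximum principle gives $\log|f|\le-AU/\sup U$. For $v>0$, we have $U(v)\ge\min(v,1/v)$. $\square$

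Let $h$ be an $(m,N)$-filter, $\Lambda=\|\sigma(h)\|_{p\to p}$, and $G=G^q_\eta$ with $\eta_j=h_{2j}$. Note that $\Lambda\ge1$ and $|h_k|\le\Lambda$.

**Step 1: a bound in a strip.** We claim that

$$|G(\tanh^2(w/2))|\le\Lambda,\qquad|\Im w|<\phi.\tag{5.8}$$

We may assume that $p>1$. The case $p=1$ follows by letting $p\downarrow1$, since the $L^1$ norm of $\sigma(h)$ dominates its other norms. By (5.1),

$$\int(\sigma(h)g_z)\,g_{z'}=G(zz')\int g_zg_{z'}.$$

For $r>0$ and $\xi\in\mathbb R$, choose $z,z'$ in the unit disc so that

$$\frac{1+z}{1-z}=\frac rp-i\xi,\qquad\frac{1+z'}{1-z'}=\frac r{p'}+i\xi.$$

Then $\int g_zg_{z'}=(2\pi/r)^{q/2}=\|g_z\|_p\|g_{z'}\|_{p'}$. Hence $|G(zz')|\le\Lambda$. Since $1/p-1/p'=\sin\phi$ and $4/(pp')=\cos^2\phi$,

$$\frac{1+zz'}{1-zz'}=\frac{1+\xi^2}r+\frac{r\cos^2\phi}4+i\xi\sin\phi.$$

As $r$ varies, the real part takes every value in $[\cos\phi\sqrt{1+\xi^2},\infty)$.

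Given $w=x+iy$ with $|y|<\phi$, take $\xi=\sinh x\sin y/\sin\phi$. Then $\cos\phi\sqrt{1+\xi^2}\le\cosh x\cos y$. So we can choose $r$ to make the last display equal to $\cosh w$, which means that $zz'=\tanh^2(w/2)$. This proves (5.8).

We put $v=e^{\beta w}$ and $\mathcal G(v)=G(\tanh^2(w/2))$. Thus $\mathcal G$ is holomorphic with $|\mathcal G|\le\Lambda$ on $\Re v>0$, and $1-\mathcal G$ has a zero of order at least $m+1$ at $v=1$.

**Step 2: bounds on the real axis.** Let $w\ge0$ and $\alpha=\sinh^2(w/2)$, so that $e^w/4-1\le\alpha\le e^w/4$. Formula (5.2) says that $\mathcal G(v)=\mathbb E\,h_{2X}$, where $X$ is the negative binomial variable with

$$\mathbb E\,y^X=(1+\alpha(1-y))^{-q/2}.$$

If $e^w\ge60(N+q)/q$, then $\alpha\ge7(N+2q)/q$. Markov's inequality with $y=(N+q)/(N+2q)$ gives

$$\mathsf{Prob}(2X\le N)\le y^{-N/2}8^{-q/2}\le(e/8)^{q/2}\le e^{-q/2}.$$

So $|\mathcal G(v)|\le\Lambda e^{-q/2}$ for $v\ge v_2=(60(N+q)/q)^\beta$. By Lemma 5.4,

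$$|\mathcal G(v)|\le\Lambda\exp(-cqv/v_2),\qquad0<v\le v_2.\tag{5.9}$$

Next, let $v_1=((m+q)/q)^\beta$. We claim that

$$|1-\mathcal G(v)|\le2\Lambda\exp(-c\nu v_1/v),\qquad v\ge v_1.\tag{5.10}$$

If $m<4q$, then $v_1\sim1$, and the Schwarz lemma gives

$$|1-\mathcal G(v)|\le2\Lambda\Big(\frac{v-1}{v+1}\Big)^{m+1}\le2\Lambda e^{-2(m+1)/v}.$$

If $m\ge4q$ and $1\le e^w\le m/(2q)$, then $\alpha\le m/(8q)$. Markov's inequality with $y=1+4q/m$ gives

$$\mathsf{Prob}(2X>m)\le y^{-m/2}2^{q/2}\le e^{-q/2}.$$

So $|1-\mathcal G|\le2\Lambda e^{-q/2}$ on $[1,(m/2q)^\beta]$. Lemma 5.4 with $2v_0=(m/2q)^\beta$ now gives (5.10).

**Step 3: conclusion.** We have $v_1/v_2=60^{-\beta}\rho^\beta$.

If $\nu\ge qv_1/v_2$, then $v=\sqrt{\nu v_1v_2/q}$ lies in $[v_1,v_2]$. Adding (5.9) and (5.10) at this point, we get

$$\log(3\Lambda)\ge c\sqrt{q\nu v_1/v_2}\ge cqv_1/v_2.$$

If $\nu<qv_1/v_2$, then $m<q$ and $v_1\sim1$. Since $\mathcal G(1)=1$, (5.9) gives

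$$\log\Lambda\ge cqv_1/v_2\ge c\sqrt{q\nu v_1/v_2}.$$

In both cases we obtain the lower bound in (3.1). $\square$

### 5.5 The upper bound in Theorem 3.1

We construct a holomorphic multiplier of the right norm, which is exponentially close to a filter outside the transition band. It is then corrected by cut-offs whose norms are at most exponential in $q$.

Let $\chi$ be the indicator function of $(-\infty,3/2]$, convolved with $q+3$ copies of the uniform density on the centered interval of length $1/(q+3)$. Then $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi^{(j)}|\le(8q)^j$ for $j\le q+2$. The function $\omega(x)=\chi(x/2)-\chi(x)$ is supported in $[1,4]$. For $R>0$, put

$$\mathcal D_R=\{\lambda:R/2<|\lambda|<8R,\ |\arg\lambda|<\phi/2\}.$$

The following lemma uses a standard device for multipliers; see, e.g., [8].

**Lemma 5.5.** *There is a constant $c_0$ such that for every $F$ holomorphic on $\mathcal D_R$,*

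$$\|F(\mathcal L)\,\omega(\mathcal L/R)\|_{p\to p}\le e^{c_0q}\sup_{\mathcal D_R}|F|.$$

*Proof.* Let the supremum be $1$, and put $g(x)=e^{qx}F(Rx)\omega(x)$. Cauchy's estimates and the Leibniz rule give $|g^{(j)}|\le e^{4q}(cq)^j$ for $j\le q+2$. Hence $|\hat g(\xi)|\le e^{cq}(1+|\xi|/q)^{-q-2}$. By Fourier inversion,

$$F(\mathcal L)\,\omega(\mathcal L/R)=\frac1{2\pi}\int\hat g(\xi)\,e^{-(q-i\xi)\mathcal L/R}\,d\xi.$$

Lemma 2.1(a) bounds the norm of the exponential by $(1+|\xi|/q)^{q/2}$, and the lemma follows. $\square$

**Step 1: the parameters.** Put

$$\kappa=(\lambda_m/\lambda_N)^\beta\sim\rho^\beta,\qquad\tau=1+8q\kappa+\sqrt{q\nu\kappa}.$$

We must show that $\Lambda_p\le e^{c\tau}$. Since $N\ge2m$, the integrand of $I$ is at most $\log(6/\sqrt{1-t^2/q^2})$. So Theorem 3.2 gives $\Lambda_p\le\Lambda_\infty\le e^{cq}$, and we may assume that $\tau\le4^{-\beta}q$. In particular, $\lambda_N\ge4\lambda_m$.

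Let

$$A=\sqrt2\,8^\beta(c_0+1),\qquad t=A\tau,\qquad u(\lambda)=\frac q\tau\Big(\frac\lambda{\lambda_N}\Big)^\beta,\qquad u_k=u(\lambda_k).$$

Then

$$u_m\le\tfrac18,\qquad\nu u_m\le\tau,\qquad u_N\ge4^\beta,\qquad tu_N=Aq.\tag{5.11}$$

If $m\ge q$, then $\nu=q$, and so we also have

$$u_m\le4^{-\beta},\qquad t/u_m\ge Aq.\tag{5.12}$$

**Step 2: the holomorphic multiplier.** Define

$$W(u)=\frac{u^2}{(4+u)^4}\,e^{-tu}B(u),\qquad B(u)=\begin{cases}\displaystyle\prod_{k=0}^m\frac{u-u_k}{u+u_k},&m<q,\\[2ex] e^{-t/u},&m\ge q.\end{cases}$$

By (5.11), $1/W$ is holomorphic on $1/2\le|u|\le2$, with $|1/W|\le e^{ct}$ there. Let $1/W=V_++V_-$ be its Laurent decomposition, where $V_+$ is holomorphic on $|u|<2$, and $V_-$ is holomorphic on $|u|>1/2$ and vanishes at infinity. Cauchy's formula gives $|V_+|\le e^{ct}$ for $|u|\le1$, and $|V_-|\le e^{ct}$ for $|u|\ge1$.

The formulas

$$f=WV_-\quad(|u|>1/2),\qquad f=1-WV_+\quad(|u|<2)$$

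agree on the annulus. They define a holomorphic function on $\mathbb C\setminus(-\infty,0]$, real on the positive axis, such that

$$|f|\le e^{ct}|W|\quad(|u|\ge1),\qquad|1-f|\le e^{ct}|W|\quad(|u|\le1).\tag{5.13}$$

Put $F(\lambda)=f(u(\lambda))$ for $|\arg\lambda|<2\phi$. If $m<q$, then $F(\lambda_k)=1$ for all $k\le m$.

**Step 3: the norm of $F(\mathcal L)$.** Write $r=|u|$ and $\varepsilon(r)=\frac12\min(r,1/r)$. In the region $|\arg u|\le\pi/2+\varepsilon(r)$, we have

$$-\Re u\le\tfrac12\min(1,r^2),\qquad|u+y|\ge\tfrac12(r+y)\quad(y>0).$$

Therefore $|e^{-tu}|\le e^{t/2}$, $|e^{-t/u}|\le e^{t/2}$, and $\big|\frac{u-u_k}{u+u_k}\big|^2\le1+8u_k$. By (5.11),

$$|W(u)|\le e^{ct}\varepsilon(r)^2\tag{5.14}$$

throughout this region.

Let $\Gamma$ be the boundary of the corresponding region in the $\lambda$-plane, that is, the curve $|\arg\lambda|=\phi+\varepsilon(r)/\beta$. By (5.13) and (5.14), $F$ is bounded in this region and decays at infinity. So Cauchy's formula gives

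$$F(\mathcal L)=\frac1{2\pi i}\int_\Gamma F(\lambda)(\lambda-\mathcal L)^{-1}\,d\lambda.$$

On $\Gamma$, Lemma 2.1(b) bounds the resolvent by $c/(|\lambda|\varepsilon(r))$, and $|d\lambda|/|\lambda|\le c\,dr/r$.

On the part of $\Gamma$ where $r\le1$, write $F=(F-1)+1$. The integral of the resolvent alone over this part can be moved to the circular arc which has the same end points and crosses the negative axis. There, Lemma 2.1(b) bounds it by $c$. The remaining integrals are estimated by (5.13) and (5.14), and we obtain

$$\|F(\mathcal L)\|_{p\to p}\le c+e^{ct}\int_0^\infty\varepsilon(r)\,\frac{dr}r\le e^{ct}.\tag{5.15}$$

**Step 4: the filter.** Define

$$h_k=F(\lambda_k)\,\chi(2\lambda_k/\lambda_N)+\mathbb 1_{\{m\ge q\}}\,(1-F(\lambda_k))\,\chi(\lambda_k/\lambda_m).$$

Since $\lambda_N\ge4\lambda_m$, this is an $(m,N)$-filter. By telescoping,

$$\sigma(h)=F(\mathcal L)-\sum_{j\ge0}F(\mathcal L)\,\omega\Big(\frac{\mathcal L}{2^{j-1}\lambda_N}\Big)+\mathbb 1_{\{m\ge q\}}\sum_{j\ge1}(1-F(\mathcal L))\,\omega\Big(\frac{\mathcal L}{2^{-j}\lambda_m}\Big).$$

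On every set $\mathcal D_R$ we have $|\arg u|\le\pi/4$. So $|W|\le e^{-t|u|/\sqrt2}$ there, and if $m\ge q$, also $|W|\le e^{-t/(\sqrt2|u|)}$.

For $R=2^{j-1}\lambda_N$, (5.11) gives $|u|\ge1$ and $t|u|\ge2^j8^{-\beta}Aq$ on $\mathcal D_R$. For $R=2^{-j}\lambda_m$ and $m\ge q$, (5.12) gives $|u|\le1$ and $t/|u|\ge2^j8^{-\beta}Aq$ on $\mathcal D_R$. By (5.13), Lemma 5.5, and the choice of $A$, the $j$-th term of either series has norm at most

$$e^{ct}\exp\big(c_0q-2^j(c_0+1)q\big)\le e^{ct}e^{-2^j}.$$

Together with (5.15), this gives $\|\sigma(h)\|_{p\to p}\le e^{ct}\le e^{c\tau}$, and proves (3.1).

Since $\nu\ge1$, the right hand side of (3.1) is bounded exactly when $q\nu\rho^\beta$ is bounded. This is the last assertion of Theorem 3.1. $\square$
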